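# A Tangent-Line Proof of the Geometry-Dependent Bounds for Non-Monotone DR-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggarwal and Lu showed that nonnegative DR-submodular functions can be maximized online, over a compact convex down-closed set containing $\zeta\mathbf 1$, with a coefficient $\underline\alpha(\zeta)$ that rises from $4/9$ to $1/2$. We give a simpler proof. Their vector field integrates partial derivatives along $2d$ segments. We use plain partial derivatives, and the key inequality follows by adding three tangent-line bounds per coordinate. Secants can replace the tangents, so the same argument handles value feedback without smoothing the objective. All their regret bounds for general objectives are recovered, with constants that are no larger. We also shorten the proof of their oracle upper bound, so that their two-sided theorem is proved here in full.

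## 1 Introduction

A resource has diminishing returns when each further unit is worth less than the one before, and its marginal worth may even turn negative. DR-submodular functions describe this behavior for several resources at once: their gradients decrease coordinatewise as the allocation grows.

The problem is to maximize a nonnegative function of this kind over a compact convex down-closed set $K\subseteq[0,1]^d$ that contains a supplied point $\zeta\mathbf 1$. The principal result of Aggarwal and Lu [1] is an online algorithm with coefficient

$$\underline\alpha(\zeta)=\frac12-\frac{(1-2\zeta)_+^2}{2(3-2\zeta)^2}.$$

Its regret is $O(\sqrt T)$ with one stochastic gradient or two exact values per round, and $O(T^{3/4})$ with one noisy value.

They complement it with an upper bound $\overline\alpha(\zeta)$ for algorithms that make polynomially many value-and-gradient queries. At $\zeta=0$ this bound is

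$$\beta_*=\frac{4\tau}{1+6\tau+\tau^2}\approx0.4704,\qquad \tau=2q_*(1-q_*),\qquad q_*^2=\frac{2-3e^{-1/2}}{2-2e^{-1/2}}.$$

We prove both results. Beyond elementary calculus and convexity, the only outside tool is Hoeffding's inequality, which is used for the upper bound.

**Simplification in achievability.** We keep the action map and the coordinate order of [1] and change the field. In [1], three points travel to the action along segments of different lengths. Their derivatives are matched along the segments and integrated, and the remainder is summed by parts. We take all three slopes at the one coordinate value where the points arrive. These slopes are ordered by the definition of DR-submodularity, and a single potential finishes the proof.

The argument needs only that the slopes are ordered and bound the function from above. Short secants have both properties, the second up to a small error. The separate smoothing analysis for value feedback therefore disappears.

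**Simplification in the upper bound.** The gain here is smaller, since the hard objective and the method are those of [1, 12]. We check the cutoff by a scaling argument, and we treat the two upper functions of [1] through one function that lies below both.

**Contributions.**

1. **Comparison.** Lemma 4.1 proves the key inequality without path integrals or summation by parts.
2. **Online achievability.** Theorem 5.2 gives Corollaries 5.2 and 5.4 of [1] in one argument.
3. **Approximation intervals.** Theorem 7.1 is the two-sided Theorem 7.4 of [1].

| Step | Aggarwal and Lu [1] | This paper |
|---|---|---|
| Field entry | Two path integrals | Two partial derivatives |
| Comparison | Matched paths, two telescoping sums, summation by parts | One tangent bound, one potential |
| Random sample | A coordinate, a branch, a point on a segment | A coordinate and a bit |
| Value feedback | Contraction, $d$-dimensional smoothing, a face identity, transfer back to $f$ | A secant in one coordinate |

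*Table 1: The two proofs of achievability.*

We do not revisit the supplementary results of [1]. These concern polynomial objectives, set functions, further properties of the hard instances, and the exact evaluation of their function $U$.

## 2 Related Work

**Double greedy.** Moving $\mathbf 0$, $\mathbf 1$ and a comparator to a common point, one coordinate at a time, is the analysis of Buchbinder, Feldman, Naor and Schwartz [4]. Unequal weights on the two ends appear in [3]. For box constraints, Niazadeh, Roughgarden and Wang [10] choose each coordinate by bisection so that the expression in (4) below vanishes, and they analyze this choice by concavity. We evaluate their expression at the action prescribed in [1] and pass it to a linear learner.

**Upper-linearizable optimization.** The reduction from a comparison inequality to online linear optimization is due to Pedramfar and Aggarwal [11], and projected ascent to Zinkevich [13]. Coordinate differences and one-point estimates are classical [9, 6].

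**Later coefficients.** Aggarwal and Du [2] reach $2\sqrt3-3$, which exceeds $\underline\alpha(\zeta)$ for $\zeta<1-\sqrt3/2$. Their proof builds on the coordinate step and the smoothing of [1], and adds sign conditions checked in exact arithmetic. Chen, Gao, Lin, Sun and Zhang [5] characterize the optimal offline coefficient at $\zeta=0$ by linear programming duality. They also report that $4/9$ can be realized in their model of gradient comparisons, and we claim no priority over that realization.

**Upper bounds.** The symmetry-gap method and its smoothing step are due to Vondrák [12]. The objective in Section 6.2 is from [1] and extends one of Oveis Gharan and Vondrák [7].

## 3 Problem Definition and Background

### 3.1 Objectives and feasible sets

Let $Q=[0,1]^d$. An *objective* is a nonnegative $C^1$ function $f$ on $Q$ that is DR-submodular, meaning that $y\le y'$ implies $\nabla f(y)\ge\nabla f(y')$. Such a function is concave in each coordinate. For $C^2$ functions, the condition says that all Hessian entries are nonpositive. It is preserved by composition with an entrywise nonnegative linear map.

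We assume $f\le M$ and $\|\nabla f\|\le B$ on $Q$. The maximum $m_k=\max_Q|\partial_kf|$ is attained at $\mathbf 0$ or $\mathbf 1$, so

$$\sum_k m_k^2\le\|\nabla f(\mathbf 0)\|^2+\|\nabla f(\mathbf 1)\|^2\le2B^2. \tag{1}$$

The set $K\subseteq Q$ is compact, convex and down-closed: $\mathbf 0\le y\le x\in K$ implies $y\in K$. It contains $\zeta\mathbf 1$, has diameter at most $D$, and is accessed through the Euclidean projection $\Pi_K$. Throughout,

$$c=\max\{\tfrac12,\,1-\zeta\},\qquad \alpha=\underline\alpha(\zeta),\qquad\text{so that}\qquad \frac1\alpha=1+c+\frac1{4c}.$$

### 3.2 Online and offline oracle models

Objectives $f_1,\dots,f_T$ are fixed in advance. In round $t$ the learner plays $p_t\in K$ and then queries $f_t$ anywhere in $Q$. Its regret is

$$\operatorname{Reg}_a(T)=a\max_{o\in K}\sum_tf_t(o)-\mathbb E\sum_tf_t(p_t).$$

Conditionally on the query and on everything before it, each response is unbiased and obeys the following bounds. A gradient response $V(y)$ has $\mathbb E\|V(y)-\nabla f_t(y)\|^2\le\sigma_g^2$ or $\mathbb E\|V(y)\|^2\le B_1^2$. A noisy value $Z(y)$ has $\mathbb EZ(y)^2\le M_1^2$.

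In the next two definitions, a query returns the exact value and gradient, and the bounds on oracle calls hold on every execution.

- $\alpha_{\rm on}(\zeta)$ is the supremum of those $a$ for which one learner makes $\mathrm{poly}(d,T,1+D,1+M,1+B)$ calls and has $\operatorname{Reg}_a(T)\le\mathrm{poly}(d,1+D,1+M,1+B)\,T^\kappa$ for a fixed $\kappa<1$.
- $\alpha_{\rm oracle}(\zeta)$ is the supremum of those $a$ for which one algorithm, given $\varepsilon$ and a number $0<v\le\mathrm{OPT}=\max_Kf$, returns $p\in K$ with $\mathbb Ef(p)\ge(a-\varepsilon)\mathrm{OPT}$ after $\mathrm{poly}(d,1/\varepsilon,1+D,1+M/v,1+B/v)$ calls.

## 4 Structural Results

### 4.1 The comparison from tangents

Fix a state $x\in Q$. Following [1], define the action $p$ and the weights $\mu_k$ by

$$p_k=\frac{x_k}{c+x_k},\qquad \mu_k=\frac{x_k(1-x_k)}c\le\frac1{4c}. \tag{2}$$

They satisfy

$$cp_k=x_k(1-p_k),\qquad \mu_k(1-p_k)=(1-x_k)p_k. \tag{3}$$

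Relabel the coordinates so that $\mu_1\le\dots\le\mu_d$, breaking ties by index, and set $\mu_0=0$. For $y\in Q$, write

$$y^k=(p_1,\dots,p_k,y_{k+1},\dots,y_d),\qquad s_k(y)=\partial_kf(y^k).$$

Thus $y^0=y$ and $y^d=p$. The field $g=g(f,x)$ is

$$g_k=(1-p_k)\,s_k(\mathbf 0)+p_k\,s_k(\mathbf 1). \tag{4}$$

**Lemma 4.1 (Comparison).** *For every objective $f$ and all $x,o\in Q$,*

$$f(o)+cf(\mathbf 0)\le\frac1\alpha f(p)+\langle g,o-x\rangle. \tag{5}$$

*Proof.* For every $y\in Q$, concavity in coordinate $k$ and the order $\mathbf 0^k\le y^k\le\mathbf 1^k$ give

$$f(y^{k-1})\le f(y^k)+(y_k-p_k)\,s_k(y), \tag{T}$$

$$s_k(\mathbf 1)\le s_k(y)\le s_k(\mathbf 0). \tag{O}$$

Let $\Phi_k=f(o^k)+cf(\mathbf 0^k)+\mu_kf(\mathbf 1^k)$. Since $f\ge0$, replacing $\mu_{k-1}$ by $\mu_k$ can only increase $\Phi_{k-1}$. Then (T) for $y=o,\mathbf 0,\mathbf 1$ gives

$$
\begin{aligned}
\Phi_{k-1}-\Phi_k&\le(o_k-p_k)s_k(o)-cp_k\,s_k(\mathbf 0)+\mu_k(1-p_k)s_k(\mathbf 1)\\
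&=(1-p_k)\big[o_ks_k(o)-x_ks_k(\mathbf 0)\big]+p_k\big[(1-x_k)s_k(\mathbf 1)-(1-o_k)s_k(o)\big]\\
&\le(o_k-x_k)\,g_k .
\end{aligned}
$$

The equality uses (3), and the last step applies (O) in each bracket. Sum over $k$, noting that $\Phi_0=f(o)+cf(\mathbf 0)$ and $\Phi_d=(1+c+\mu_d)f(p)\le f(p)/\alpha$. ∎

**Lemma 4.2 (Feasibility, as in [1]).** *If $x\in K$, then $p\in K$.*

*Proof.* The concave function $w/(c+w)$ lies below its tangent at $w=1-c$, so $\mathbf 0\le p\le cx+(1-c)^2\mathbf 1$. The right side is a convex combination of $x$ and $(1-c)\mathbf 1\le\zeta\mathbf 1$, and so it lies in $K$. Down-closedness gives $p\in K$. ∎

### 4.2 Secants in place of tangents

For $0<\rho\le1$, the interval

$$W_k=\big[(1-\rho)p_k,\ (1-\rho)p_k+\rho\big]$$

lies in $[0,1]$ and contains $p_k$. The *field of width $\rho$* is (4), with $s_k(y)$ now the secant slope over $W_k$ of

$$w\mapsto f(p_1,\dots,p_{k-1},w,y_{k+1},\dots,y_d).$$

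Width $0$ means the field of Section 4.1. For every width, $|s_k(y)|\le m_k$.

**Lemma 4.3 (Comparison from values).** *The field of width $\rho$ satisfies (5) with $\rho B\sqrt{2d}$ added to the right side.*

*Proof.* Property (O) persists, because the three secants average $\partial_kf$ over the same interval. For (T), put

$$\phi(w)=f(p_1,\dots,p_{k-1},w,y_{k+1},\dots,y_d)-w\,s_k(y),$$

so that (T) reads $\phi(y_k)\le\phi(p_k)$. The function $\phi$ is concave and has a common value $\phi_0$ at the two ends of $W_k$. Hence $\phi(w)\le\phi_0\le\phi(p_k)$ unless $w$ lies strictly between these ends. In particular, (T) holds for $y=\mathbf 0$ and $y=\mathbf 1$.

A point of $W_k$ is within $\rho/2$ of an end, and $|\phi'|\le2m_k$. So (T) holds for $y=o$ with error at most $\rho m_k$. The proof of Lemma 4.1 therefore loses at most $\rho\sum_km_k$, which is at most $\rho B\sqrt{2d}$ by (1). ∎

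## 5 Online Achievability

### 5.1 One sampler for gradients and values

Draw $I$ uniformly from $\{1,\dots,d\}$. Set $Y=\mathbf 1^I$ with probability $p_I$, and $Y=\mathbf 0^I$ otherwise. Let $Y^-$ and $Y^+$ be $Y$ with coordinate $I$ moved to the left and right ends of $W_I$. The estimate is $\hat g=d\,\hat s\,e_I$, where $e_I$ is the coordinate vector and $\hat s$ is given by the following table.

| Feedback | Width $\rho$ | $\hat s$ | Moment bound $\Gamma$ |
|---|---|---|---|
| One gradient | $0$ | $V(Y)_I$ | $2dB^2+d^2\sigma_g^2$ or $d^2B_1^2$ |
| Two exact values | $1/(2T)$ | $(f(Y^+)-f(Y^-))/\rho$ | $2dB^2$ |
| One noisy value | $T^{-1/4}/2$ | $\pm2Z(Y^\pm)/\rho$, with one fair sign | $4d^2M_1^2/\rho^2$ |

If both gradient assumptions hold, take the smaller $\Gamma$.

**Lemma 5.1 (Unbiased estimate).** *Given $f$ and $x$, the mean of $\hat g$ is the field of width $\rho$, and $\mathbb E\|\hat g\|^2\le\Gamma$.*

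*Proof.* Given $I$ and the branch, $\hat s$ has mean $s_I(\mathbf 0)$ or $s_I(\mathbf 1)$, according to the branch. Averaging gives (4).

Next, $\mathbb E\|\hat g\|^2=d\sum_k\mathbb E[\hat s^2\mid I=k]$. The $k$th term of the sum is at most $m_k^2+\sigma_g^2$ or $B_1^2$ in the first row, $m_k^2$ in the second, and $4M_1^2/\rho^2$ in the third. Now apply (1). ∎

### 5.2 Applying the online reduction

**Algorithm 1.** Start at $x_1=\mathbf 0$, with step size $\eta=D/\sqrt{\Gamma T}$. In round $t$:

1. Play the action $p_t$ that (2) assigns to $x_t$.
2. Form $\hat g_t$ from $f_t$ and $x_t$, and express it in the original coordinate labels.
3. Set $x_{t+1}=\Pi_K(x_t+\eta\hat g_t)$.

If $D\Gamma=0$, keep the state fixed. The relabeling depends on finitely many comparisons of continuous functions, so all these quantities are measurable.

**Theorem 5.2 (Online guarantee).** *Algorithm 1 plays in $K$ and makes one projection per round. The quantity $\operatorname{Reg}_\alpha(T)+\alpha c\sum_tf_t(\mathbf 0)$ is at most*

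$$
\begin{cases}
\alpha D\sqrt{(2dB^2+d^2\sigma_g^2)\,T}&\text{with one gradient of noise level }\sigma_g\ge0,\\
\alpha DdB_1\sqrt T&\text{with one gradient of second moment at most }B_1^2,\\
\alpha DB\sqrt{2dT}+\alpha B\sqrt{d/2}&\text{with two exact values},\\
\alpha\big(4DdM_1+B\sqrt{d/2}\big)\,T^{3/4}&\text{with one noisy value}.
\end{cases}
$$

*Proof.* Feasibility is Lemma 4.2. Let $o\in K$ maximize $\sum_tf_t$. Projection does not increase the distance to $o$, so

$$2\eta\langle\hat g_t,o-x_t\rangle\le\|x_t-o\|^2-\|x_{t+1}-o\|^2+\eta^2\|\hat g_t\|^2.$$

Sum over $t$, and apply Lemma 5.1 conditionally on the past:

$$\mathbb E\sum_t\langle g(f_t,x_t),o-x_t\rangle\le\frac{D^2}{2\eta}+\frac{\eta\Gamma T}2=D\sqrt{\Gamma T}.$$

When $D\Gamma=0$, the left side is zero and the final bound still holds. Lemmas 4.1 and 4.3 now give

$$\operatorname{Reg}_\alpha(T)+\alpha c\sum_tf_t(\mathbf 0)\le\alpha D\sqrt{\Gamma T}+\alpha\rho B\sqrt{2d}\,T.$$

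Substitute $\rho$ and $\Gamma$ from the table. ∎

The gradient bounds equal those of [1]. The value bounds are slightly smaller, since $\alpha/\sqrt2<(1+\alpha)/(2\sqrt3)$, and they also keep the term in $f_t(\mathbf 0)$.

**Remark 5.3.** For multilinear objectives, secants and tangents coincide, so Lemma 4.3 has no error. Taking $\rho=1$ then gives regret at most $2\alpha DdM_1\sqrt T$ from one noisy value per round.

## 6 Offline Upper Bound

### 6.1 The symmetry-gap argument

Let a group $\mathcal G$ permute $k$ coordinates, and let $\mathsf Ay$ replace each coordinate of $y$ by the mean over its orbit. Call $y$ *symmetric* if $\mathsf Ay=y$.

**Lemma 6.1 (Hardness from symmetry).** *Let $F$ be a $\mathcal G$-invariant polynomial objective on $[0,1]^k$, and let $P\subseteq[0,1]^k$ be a down-closed polytope containing $\zeta\mathbf 1$. Suppose that $F\le S$ at the symmetric points of $P$, and that some $o\in[0,1]^k$ has $F(o)=1$ and $\mathsf Ao\in P$. Then every fixed coefficient $S+\varepsilon$ with $\varepsilon>0$ requires $\exp(\Omega(d))$ value-and-gradient queries, and $\alpha_{\rm oracle}(\zeta)\le S$.*

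*Proof.* We may assume $S<1$, so that $o$ is not symmetric.

*Flattening near the symmetric points.* Put $G=F\circ\mathsf A$, $R=F-G$ and $\delta(y)=\|y-\mathsf Ay\|$. At a symmetric point, invariance makes $\nabla F$ constant on orbits, so $R$ and $\nabla R$ vanish there. Taylor's theorem gives $R=O(\delta^2)$ and $\nabla R=O(\delta)$ on the cube.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that is $0$ below $1/3$ and $1$ above $2/3$. For $0<\gamma<1$, let $\theta=\psi(\delta^\gamma)$. This function is smooth and vanishes where $\delta<\delta_0:=3^{-1/\gamma}$. The chain rule gives $\nabla\theta=O(\gamma/\delta)$ and $\nabla^2\theta=O(\gamma/\delta^2)$, with constants independent of $\gamma$. The powers of $\delta$ cancel in the product rule, leaving

$$\nabla^2(G+\theta R)=(1-\theta)\nabla^2G+\theta\,\nabla^2F+O(\gamma).$$

Every entry is therefore at most $L\gamma$, for some $L>0$ independent of $\gamma$. Hence

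$$\hat F(y)=(1-\theta)G+\theta F+L\gamma\Big(k^2-\big(\textstyle\sum_iy_i\big)^2\Big)$$

is nonnegative and DR-submodular on the cube. Choose $\gamma$ so small that $\theta(o)=1$ and $L\gamma k^2\le\varepsilon/2$. Then:

- $\hat F(o)\ge1$;
- $\hat F\le S+\varepsilon/2$ at the symmetric points of $P$;
- $\hat F=\hat F\circ\mathsf A$ on the open set $\{\delta<\delta_0\}$.

*Hiding the optimum.* Let $d=mk$, and split $z\in[0,1]^d$ into blocks $z_1,\dots,z_m\in[0,1]^k$. Draw $\sigma_1,\dots,\sigma_m$ independently and uniformly from $\mathcal G$, and set

$$X_\sigma z=\frac1m\sum_j\sigma_j(z_j),\qquad \bar z=\frac1m\sum_j\mathsf Az_j=\mathsf AX_\sigma z=\mathbb E_\sigma X_\sigma z.$$

The set $K=\{z:\bar z\in P\}$ is a down-closed polytope that contains $\zeta\mathbf 1$ and does not depend on $\sigma$. The objective $f_\sigma=\hat F\circ X_\sigma$ is at least $1$ at the feasible point with blocks $\sigma_j^{-1}(o)$. It admits the bounds $M=\max\hat F$, $B=\max\|\nabla\hat F\|$ and $v=1$, none of which depends on $m$ or $\sigma$. We supply these bounds and $D=\sqrt d$.

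The reference function $f_0(z)=\hat F(\bar z)$ is at most $S+\varepsilon/2$ on $K$. If $\|X_\sigma z-\bar z\|<\delta_0$, then $f_\sigma=f_0$ near $z$, so their values and gradients agree at $z$.

Hoeffding's inequality [8] says that a mean of $m$ independent $[0,1]$-valued variables deviates from its expectation by at least $h$ with probability at most $2e^{-2mh^2}$. For fixed $z$, agreement therefore fails with probability at most $2ke^{-2m\delta_0^2/k}$.

Take an algorithm with at most $N$ objective queries, and fix its random seed. Run it on $f_0$, stopping it if it exceeds this budget. Its queries and output form at most $N+1$ points that do not depend on $\sigma$. If agreement holds at all of them, the run on $f_\sigma$ is identical, because projections do not depend on $\sigma$ either. Averaged over $\sigma$ and the seed, the value returned on $f_\sigma$ is thus at most

$$S+\varepsilon/2+2kM(N+1)\,e^{-2m\delta_0^2/k}.$$

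Reaching $S+\varepsilon$ for every $\sigma$ forces $N=\exp(\Omega(d))$. On these instances, the budget in the definition of $\alpha_{\rm oracle}$ is polynomial in $d$ for each fixed accuracy. ∎

### 6.2 The four-component construction

Let $\zeta<1/2$, $n\ge2$ and $r=1/(2n)$. Let $\omega_1,\dots,\omega_4\ge0$ have sum one. For $0\le q\le1/2$, define

$$t(q)=\min\Big\{1,\ r+\frac{(\zeta-r)_+}{1/2-\zeta}\big(\tfrac12-q\big)\Big\},\qquad \varphi(q)=1-(1-t(q))^n,$$

$$S(q)=2(1-q)\big[\omega_1q+\omega_4\varphi(q)\big]+\max\Big\{\frac{\omega_2t(q)}r,\ \omega_2t(q)+\omega_3(1-q^2)\Big\},$$

and put $\Lambda(\zeta)=\inf_{n,\omega}\max_qS(q)$.

The upper bound of [1] is $\overline\alpha=\min\{U,C\}$. Their $U$ is defined like $\Lambda$, with the cap $1$ on $t$ removed and $1-(1-t)^n$ replaced by its tangent at $t=r$. Their $C$ is

$$C(\zeta)=\frac12-\frac{(1-2w^2)^2}{2(1+2w)^4},\qquad w=\max\{\sqrt\zeta,\tfrac12\}.$$

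For $\zeta\ge1/2$, all three functions are defined to be $1/2$.

**Lemma 6.2 (The hard instances).** *For every $\zeta\in[0,1]$, $\alpha_{\rm oracle}(\zeta)\le\Lambda(\zeta)$, and each fixed larger coefficient requires exponentially many queries.*

*Proof.* For $\zeta\ge1/2$, apply Lemma 6.1 to $F=u_1(1-u_2)+u_2(1-u_1)$, with the coordinate swap, $P=[0,1]^2$, $o=(1,0)$ and $S=1/2$.

For $\zeta<1/2$, take variables $u_1,u_2$ and $a_i,b_i$ for $1\le i\le2n$, and let

$$
\begin{aligned}
F={}&\omega_1\big[u_1(1-u_2)+u_2(1-u_1)\big]+\omega_2\sum_ib_i(1-a_i)+\omega_3\frac{\sum_ia_i}{2n-1}(1-u_1u_2)\\
&+\omega_4\Big[(1-u_1)\Big(1-\prod_{i\le n}(1-b_i)\Big)+(1-u_2)\Big(1-\prod_{i>n}(1-b_i)\Big)\Big].
\end{aligned}
$$

Each summand is a product of two nonnegative DR-submodular factors in disjoint variables, one nondecreasing and one nonincreasing. So $F$ is an objective.

The function $F$ is invariant under permuting the pairs $(a_i,b_i)$ within either half. It is also invariant under swapping the two halves together with $u_1$ and $u_2$. The orbits are the $u$-, $a$- and $b$-coordinates, and we denote their means by $q,s,t$.

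Let $P$ consist of the cube points with $q\le1/2$, $s\le1-r$ and $t\le t(q)$. This is a down-closed polytope containing $\zeta\mathbf 1$. The point $o$ with $u=(1,0)$, $b=e_{2n}$ and $a=\mathbf 1-b$ has $F(o)=1$. Its orbit means are $(1/2,1-r,r)$, so $\mathsf Ao\in P$.

At a symmetric point,

$$F=2(1-q)\big[\omega_1q+\omega_4(1-(1-t)^n)\big]+\omega_2\frac{t(1-s)}r+\omega_3\frac{s(1-q^2)}{1-r}.$$

This is nondecreasing in $t$ and affine in $s\in[0,1-r]$, so on $P$ it is at most $S(q)$. Apply Lemma 6.1, with $n$ and $\omega$ approaching the infimum. ∎

### 6.3 Evaluating the bound

**Lemma 6.3.** *We have $\Lambda\le\min\{U,C\}$ and $\Lambda(0)\le\beta_*$.*

*Proof.* Assume $\zeta<1/2$. The two changes that define $U$ can only increase $S$, so $\Lambda\le U$.

*The bound $C$.* Take $n=2$ and

$$\hat q=\frac12-\frac{1/2-w^2}{(1+2w)^2}=\frac{2w+3w^2}{(1+2w)^2}.$$

Then $t(\hat q)=w/(1+2w)$ and $\varphi(\hat q)=\hat q$. Since $\varphi$ is concave and nonincreasing, $\varphi(q)\le\hat q-\lambda(q-\hat q)$ for some $\lambda\ge0$. Choose

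$$\omega_4=\frac{1-2\hat q}{(1-\hat q)(1+\lambda)}\in(0,1),\qquad\omega_1=1-\omega_4,\qquad\omega_2=\omega_3=0.$$

With these weights,

$$S(q)\le\frac{2\hat q}{1-\hat q}(1-q)(1+q-2\hat q)\le2\hat q(1-\hat q)=C(\zeta).$$

*The endpoint.* Let $\zeta=0$ and $n\to\infty$. Then $t=r\to0$ and $\varphi\to1-e^{-1/2}=1/(3-2q_*^2)$.

Put $q_1=(1-\tau)/(1+\tau)\approx0.334$, and note that $q_1<q_*\approx0.479<1/2$. Take the positive, unnormalized weights

$$\omega_1=1,\quad\omega_3=\frac{2(q_*-q_1)}{q_1},\quad\omega_2=\omega_3(1-q_*q_1),\quad\omega_4=(1-2q_*)(3-2q_*^2).$$

Then $S(q)$ converges uniformly to $H(q)+\max\{\omega_2,\ \omega_3(1-q^2)\}$, where

$$H(q)=2(1-q)(1+q-2q_*)=2(1-q_*)^2-2(q-q_*)^2.$$

The two branches are concave quadratics with peaks at $q_*$ and $q_1$. Their peak values coincide, because

$$H(q_*)-H(q_1)=\omega_3q_1(q_*-q_1)=\omega_3(1-q_1^2)-\omega_2.$$

Call the common value $S_*$, and let $\Omega=\sum_i\omega_i$. Expanding $1+\omega_4-H(q_*)$, and then using $1+q_1=2/(1+\tau)$, gives

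$$\Omega-S_*=\omega_3+2-2q_*(1+\tau)=\omega_3+\frac{H(q_1)}{1-q_1^2}=\frac{S_*}{1-q_1^2}.$$

Since $1-q_1^2=4\tau/(1+\tau)^2$, normalizing the weights yields

$$\Lambda(0)\le\frac{S_*}\Omega=\frac{1-q_1^2}{2-q_1^2}=\beta_*. \qquad ∎$$

## 7 Offline and Online Results Transfer

**Theorem 7.1 (Approximation intervals).** *For every $\zeta\in[0,1]$,*

$$\underline\alpha(\zeta)\le\alpha_{\rm on}(\zeta)\le\alpha_{\rm oracle}(\zeta)\le\overline\alpha(\zeta).$$

*Both middle coefficients lie in $[4/9,\beta_*]$ at $\zeta=0$, and both equal $1/2$ for $\zeta\ge1/2$. For $1/4\le\zeta<1/2$ and $\Delta=1/2-\zeta$, each of them, denoted $a$, satisfies*

$$\frac{2\Delta^2}{(1+2\sqrt\zeta)^4}\le\frac12-a\le\frac{\Delta^2}{2(1+\Delta)^2}.$$

*Proof.* The first inequality is Theorem 5.2 with exact gradients. The third follows from Lemmas 6.2 and 6.3.

For the second, take a learner with coefficient $a$ and run it on the constant sequence $f_t=f/v$. Its regret is at most $R_0T^\kappa$, where $R_0\ge1$ is polynomial in $d$, $1+D$, $1+M/v$ and $1+B/v$. Choose $T=\lceil(R_0/\varepsilon)^{1/(1-\kappa)}\rceil$ and return a uniformly random played action $p$. The number of oracle calls is polynomial, and

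$$\mathbb Ef(p)\ge a\,\mathrm{OPT}-\varepsilon v\ge(a-\varepsilon)\mathrm{OPT}.$$

The remaining statements follow from $\Lambda(0)\le\beta_*$ and the formulas for $\underline\alpha$ and $C$. ∎

## 8 Conclusions

The coefficient $\underline\alpha(\zeta)$ rests on two facts about slopes in one coordinate: they bound the function from above, and they decrease as the other coordinates grow. Derivatives have both properties, and short secants have them up to a small error. One potential therefore covers every feedback model of [1], with no path integrals and no smoothed objective.
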